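# Order-Optimal Radius for Data-Driven Risk-Averse Convex and Mixed-Integer Convex Two-Stage Stochastic Programs with ζ-Structure Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

A data-driven risk-averse two-stage stochastic program minimizes the worst expected cost over a ball around the empirical distribution. The radius of the ball governs how fast the program approaches its risk-neutral counterpart. We determine, up to universal constants and for every ζ-structure metric of finite diameter Δ, the least radius at which the risk-averse value is a valid upper bound for all distributions. We assume $M\ge2$ independent observations, a non-singleton first-stage set that is a union of $N$ compact convex sets of dimension at most $d$, and a bounded cost that is continuous and convex on each of them. Let $\kappa=\min\{M,\,d+1+\lceil\log_2N\rceil\}$, and let $r_\kappa$ be the worst-case mean error of an empirical distribution of $\kappa$ observations. At confidence $1-\delta\ge0.95$, the least radius has the order
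$$\min\Big\{\Delta,\ r_\kappa\sqrt{\kappa/M}+\Delta\sqrt{\log(1/\delta)/M}\Big\}.$$
For convex programs, this is the order of the confidence radius for distributions with only $d+1$ atoms. At this radius we construct, by averaging, a decision whose true cost is at most the risk-averse value. For finite first-stage sets, the risk-averse solution itself has this property. When the cost at a true optimum is Lipschitz with respect to the metric, the resulting convergence rate is minimax optimal among all decision rules.

**Keywords:** stochastic program, ζ-structure probability metrics, risk-averse, minimax rate, value of data

## 1 Introduction

Two-stage stochastic programs model decisions that are made before a random parameter $\xi\in\Omega\subset\mathbb R^n$ is observed and are corrected afterwards. Let $f(x,\xi)=c^Tx+\mathcal Q(x,\xi)$ be the first-stage cost plus the optimal second-stage cost. The risk-neutral problem is
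$$\text{(SP)}\qquad v^*=\min_{x\in X}F(x),\qquad F(x)=\mathbb E_P[f(x,\xi)].$$
Usually $P$ is known only through a sample $S$ of $M$ independent observations, with empirical distribution $P_S$. One then chooses a metric $d_\zeta$ and a radius $\theta$, and solves
$$\text{(RA-SP)}\qquad \hat v_\theta(S)=\min_{x\in X}R_\theta(x;S),\qquad R_\theta(x;S)=\sup_{Q:\ d_\zeta(Q,P_S)\le\theta}\mathbb E_Q[f(x,\xi)].$$
The radius should be large enough for $\hat v_\theta$ to bound the true cost. Any further increase only makes the bound more conservative.

One way to select $\theta$ is to make the ball contain $P$. Zhao and Guan [21] do so for the ζ-structure metrics, with a kernel estimate as the center when $P$ is continuous. Their Theorems 1 and 2 state that (RA-SP) then converges to (SP). Mohajerin Esfahani and Kuhn [16] follow the same principle for the Kantorovich metric, where it requires a radius of order $M^{-1/n}$ for $n\ge3$. Proposition 3 of [21] asserts a radius of order $M^{-1/2}$ uniformly over discrete distributions. That assertion fails for $n\ge2$ (see Section 5), and we do not use it.

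A second way is to ask only for a valid cost bound. Blanchet, Kang and Murthy [4] obtain Wasserstein radii of order $M^{-1/2}$ asymptotically. For costs that are Lipschitz in $d$ decision variables, Gao [11] obtains a finite-sample radius of order $\sqrt{d\log M/M}$, with an additive remainder. Azizian, Iutzeler and Malick [3] and Le and Malick [13] remove the remainder under nondegeneracy conditions. Their constants depend on the unknown distribution, and the radius in [13] grows like $\sqrt d$ for Lipschitz parametric costs. Fang et al. [8] design a discrepancy from the cost function and obtain a radius of order $\sqrt{d\log M/M}$ for bounded piecewise affine costs. Several of these results hold for all decisions at once and do not need convexity. They do not identify the least radius for a given metric.

In this paper, we identify that radius for every ζ-structure metric of finite diameter $\Delta$. We suppose that $X$ is a union of $N$ compact convex sets of dimension at most $d$, and that $f$ is bounded, and continuous and convex in $x$ on each set. Let $r_l=\sup_P\mathbb E\,d_\zeta(P_l,P)$, where $P_l$ is the empirical distribution of $l$ observations from $P$. Put
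$$k=d+1+\lceil\log_2N\rceil,\qquad \varepsilon_M=r_{k\wedge M}\sqrt{\frac{k\wedge M}{M}}+\Delta\sqrt{\frac{\log(1/\delta)}{M}}.\tag{1}$$
Our contributions are the following.

1. If $M\ge2$, $\delta\le1/2$ and $\theta\ge C\varepsilon_M$, then a decision $\tilde x$ built from (RA-SP) satisfies
$$v^*\le F(\tilde x)\le\hat v_\theta\le v^*+2L\theta$$
with probability at least $1-\delta$ (Theorem 2). Here $C$ is universal, and $L\in[0,\infty]$ is the Lipschitz constant of $Q\mapsto\mathbb E_Qf(x^*,\xi)$ at one true optimum $x^*$. There is no remainder term, no nondegeneracy condition, and no Lipschitz condition in $x$.

2. For $\delta\le0.05$, and unless $d=0$ and $N=1$, both the radius and the excess cost are optimal up to universal constants (Theorem 1). This holds for each metric and each sample space separately. The lower bound on the excess cost applies to all decision rules. For convex programs, the least radius is comparable to the confidence radius for distributions with $d+1$ atoms (Corollary 2).

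3. We evaluate (1) for the five metrics of [21]. For the Kantorovich metric on $[0,1]^n$, with $n\geq3$ fixed and $d\le M$, convex programs need a radius of order $d^{1/2-1/n}M^{-1/2}$ at fixed confidence. This is smaller than $\sqrt{d/M}$ by the factor $d^{-1/n}$, and smaller than $M^{-1/n}$ by the factor $(d/M)^{1/2-1/n}$. For $n=2$ the order is $\sqrt{\log(2d)/M}$.

When $X$ is infinite, we certify an averaged decision and make no claim about the minimizers of (RA-SP). Feldman [9] showed that exact empirical minimizers of bounded convex costs can fail already in dimension two.

The paper has five further sections. Section 2 relates the behavior of a ζ-structure metric at different sample sizes. Section 3 proves the lower bounds, using discrete distributions. Section 4 proves the upper bounds for arbitrary distributions. Section 5 treats the five metrics, and Section 6 concludes.

## 2 ζ-Structure Probability Metrics

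In this section, we fix the setting and then prove the decomposition that brings the factor $r_k$ into (1).

### 2.1 Definition

Let $\Omega\subset\mathbb R^n$ be a Borel set, and let $\mathcal H$ be a family of Borel functions on $\Omega$ with
$$0<\Delta:=\sup_{h\in\mathcal H}\ \sup_{\xi,\xi'}|h(\xi)-h(\xi')|<\infty .$$
We write $\nu h=\int h\,d\nu$. For a finite signed measure $\nu$ of total mass zero, let $\|\nu\|=\sup_{h\in\mathcal H}|\nu h|$. The ζ-structure metric is $d_\zeta(P,Q)=\|P-Q\|$, and it never exceeds $\Delta$. We assume that a countable subfamily of $\mathcal H$ gives the same seminorm, as it does in all examples of Section 5. The random quantities below are then universally measurable.

For a bounded Borel function $g$, let $L(g)\in[0,\infty]$ be the least constant with $|Qg-Q'g|\le L(g)\|Q-Q'\|$ for all distributions $Q,Q'$. We put $L=L(f(x^*,\cdot))$ for a fixed optimal solution $x^*$ of (SP).

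**Assumption 1.** $X=X_1\cup\dots\cup X_N$, where each $X_j$ is a nonempty compact convex set of dimension at most $d$ in a Euclidean space. The cost $f$ is bounded and Borel in $\xi$, and it is continuous and convex in $x$ on each $X_j$.

Convex programs have $N=1$, and finite first-stage sets have $d=0$. In a mixed-integer program, $N$ counts the feasible integer assignments.

Throughout, $0<\delta\le1/2$. The letter $C$ denotes universal constants, and $\sigma=(\sigma_i)$ denotes independent uniform signs. Besides symmetrization and the Paley–Zygmund inequality, we use four standard facts [6, 14].

- **Bounded differences.** If changing one of $m$ independent variables changes $Y$ by at most $b$, then $\Pr(Y-\mathbb EY\ge u)\le e^{-2u^2/(mb^2)}$ and $\operatorname{Var}Y\le mb^2/4$.
- **Convex concentration.** If $\Psi$ is concave and $K$-Lipschitz on Euclidean $\mathbb R^m$, then $\mathbb E\exp\big((\Psi(\sigma)-\mathbb E\Psi(\sigma))^2/(CK^2)\big)\le2$.
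- **Contraction.** If $\varphi$ is $K$-Lipschitz, then $\mathbb E\sup_z\sum_i\sigma_i\varphi(z_i)\le K\,\mathbb E\sup_z\sum_i\sigma_iz_i$.
- **Sudakov–Fernique.** Of two centered Gaussian vectors, the one whose increments all have larger variance has the larger expected maximum.

### 2.2 Relationships Among Sample Sizes

Below, $e_i$ always denotes a difference $\delta_{\xi_i}-\delta_{\xi_i'}$ of two point masses. Repetitions are allowed. Define $a(0)=0$ and
$$a(l)=\sup_{e_1,\dots,e_l}\mathbb E\Big\|\sum_{i=1}^l\sigma_ie_i\Big\|.$$

**Lemma 1.** *The function $a$ is nondecreasing and subadditive, $a(1)=\Delta$, and $r_l\le a(l)/l$. Moreover:*

*(a) $a(l)\le2\sqrt{l/l'}\,a(l')$ for $l\le l'$.*

*(b) If $b_1,\dots,b_l\ge0$ are identically distributed and the vector $b$ is independent of $\sigma$, then*
$$\mathbb E\Big\|\sum_i\sigma_ib_ie_i\Big\|\le2a(l)\int_0^\infty\sqrt{\Pr(b_1>u)}\,du .$$

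*Proof.* The first statements follow from the definition and symmetrization.

For (a), repeat each of $e_1,\dots,e_l$ exactly $p=\lfloor l'/l\rfloor\ge l'/(2l)$ times. A sum of $p$ signs is symmetric, and its absolute value has mean at least $\sqrt{p/2}$ by Khintchine's inequality. Jensen's inequality, applied to these absolute values, gives $a(l')\ge\sqrt{p/2}\,a(l)$.

For (b), write $b_i=\int_0^\infty1\{b_i>u\}\,du$. The left side is then at most $\int_0^\infty\mathbb E\,a(\#\{i:b_i>u\})\,du$. Apply (a) and Jensen's inequality. □

Next, we build a distribution whose sampling error is comparable to this supremum. Given $l$, choose $e_1,\dots,e_l$ and functions $h_\sigma\in\mathcal H\cup(-\mathcal H)$, for $\sigma\in\{\pm1\}^l$, such that
$$h_{-\sigma}=-h_\sigma,\qquad \mathbb E\sum_i\sigma_i\,e_ih_\sigma\ge0.95\,a(l).\tag{2}$$
Let $P_0=\frac1{2l}\sum_i(\delta_{\xi_i}+\delta_{\xi_i'})$. We subtract constants so that $P_0h_\sigma=0$, which preserves (2).

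**Lemma 2.** *Let $S$ consist of $M\ge l$ observations from $P_0$, and let $Y=\max_\sigma P_Sh_\sigma$. Then $Y\le\|P_S-P_0\|$ and $\mathbb EY\ge a(l)/(5\sqrt{lM})$. In particular, $a(l)\le5l\,r_l$.*

*Proof.* Generate each observation from a uniform label $(i,\pm)$, where $+$ selects $\xi_i$ and $-$ selects $\xi_i'$. Let $K_i$ be the number of labels with index $i$, and let $Z_i$ be the sum of their signs. Then
$$P_S=\frac1{2M}\sum_i\big[K_i(\delta_{\xi_i}+\delta_{\xi_i'})+Z_ie_i\big].$$
Let $\sigma_i$ be the sign of $Z_i$, chosen by a fair coin if $Z_i=0$. The vector $\sigma$ is uniform and independent of $(K_i,|Z_i|)_{i\le l}$. Since $h_{-\sigma}=-h_\sigma$, the terms with $K_i$ contribute nothing to $\mathbb EP_Sh_\sigma$. Hence
$$\mathbb EY\ge0.95\,a(l)\,\mathbb E|Z_1|/(2M).$$
We have $\mathbb EZ_1^2=M/l\ge1$ and $\mathbb EZ_1^4\le4(M/l)^2$. Hölder's inequality therefore gives $\mathbb E|Z_1|\ge\frac12\sqrt{M/l}$. The last statement is the case $M=l$. □

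Define $\varrho_m=a(k\wedge m)/\sqrt{(k\wedge m)m}$, and let $\varepsilon_m$ be (1) with $m$ in place of $M$. The two lemmas give
$$\varepsilon_m\le\varrho_m+\Delta\sqrt{\log(1/\delta)/m}\le5\varepsilon_m,\qquad \varrho_m\le\Delta\sqrt{k/m}.\tag{3}$$

For the rest of this section, fix $e_1,\dots,e_m$ and put
$$T=\Big\{\tau\in\mathbb R^m:\ \tau\cdot b\le\Big\|\sum_ib_ie_i\Big\|\text{ for all }b\in\mathbb R^m\Big\}.$$
This set is symmetric, and $|\tau_i|\le\Delta$ on it. For any indices $i_1,\dots,i_l$, we have $\mathbb E\sup_{\tau\in T}\sum_{\alpha\le l}\sigma_\alpha\tau_{i_\alpha}\le a(l)$.

Let $\mu$ be uniform on $\{1,\dots,m\}$, and let $\eta=8a(k)/k$. For $j\ge1$, call two vectors *$j$-close* if
$$\mu(|\tau-\tau'|>2^j\eta)\le8^{-j}.$$
The next lemma is a multiscale entropy bound in the spirit of Rudelson and Vershynin [17]. Its counting step is the halving argument of Alon et al. [2].

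**Lemma 3.** *Let $\mathcal A\subset T$ be finite and nonempty. Suppose that no two members are $j$-close and that all members are $(j+1)$-close to one vector $\tau^0$. Then $\log|\mathcal A|\le Ck4^{-j}j^2$.*

*Proof.* Assume $|\mathcal A|\ge2$, and put $u=2^j\eta$, $p=8^{-j}$ and $v=k4^{-j}$. A *test* is a pair $(i,y)$ with $y=\tau^0_i+zu/2$ and $z\in\{-3,\dots,3\}$. It labels $\tau$ with $+$ if $\tau_i\ge y+u/4$, and with $-$ if $\tau_i\le y-u/4$. Otherwise it gives no label.

Take two members of $\mathcal A$. On a set of indices of $\mu$-measure at least $p-2p/8\ge p/2$, they differ by more than $u$ while both lie within $2u$ of $\tau^0_i$. At each such index, some test gives them opposite labels. Draw $\lceil4p^{-1}\log|\mathcal A|\rceil$ indices from $\mu$. A given pair is missed with probability at most $|\mathcal A|^{-2}$. Hence there is a list of at most $B=42p^{-1}\log|\mathcal A|$ tests on which every pair receives opposite labels somewhere.

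Call a set of tests *shattered* if every sign pattern on it is the label pattern of some member. If $l$ tests are shattered, averaging over the patterns gives $lu/4\le a(l)$. This excludes $l=k$, so $l<k$. Lemma 1(a) then gives $l\le v$. At least one test is shattered, so $v\ge1$.

For $\mathcal V\subset\mathcal A$, let $s(\mathcal V)$ count the subsets of the list that $\mathcal V$ shatters. The empty set is counted when $\mathcal V\neq\emptyset$. Let $\mathcal V_\pm$ be the members labeled $\pm$ by a given test. Then
$$s(\mathcal V)\ge s(\mathcal V_+)+s(\mathcal V_-).$$
Indeed, a set shattered by either part omits that test, and a set shattered by both parts is still shattered by $\mathcal V$ after the test is added.

To encode $\tau\in\mathcal A$, start from $\mathcal V=\mathcal A$ and go through the list. At each test, predict the sign whose part has the larger value of $s$, with a fixed rule for ties. If $\tau$ has the opposite label, record the position and replace $\mathcal V$ by the part that contains $\tau$. Each record at least halves $s(\mathcal V)$, so there are at most $\log_2s(\mathcal A)$ records. The recorded positions determine a sign sequence that agrees with all labels of $\tau$. Therefore they determine $\tau$.

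A list of at most $B$ items has at most $(e+eB/y)^y$ subsets of size at most $y$, for any $y>0$. With $\Lambda=\log(e+eB/v)$, we get $\log_2s(\mathcal A)\le2v\Lambda$, and then $\log|\mathcal A|\le2v\Lambda^2$. Thus $z=v^{-1}\log|\mathcal A|$ satisfies $z\le2\log^2(e+42e\,8^jz)$, which forces $z\le Cj^2$. □

The following proposition controls $T$ at sample size $m$ by the complexity at sample size $k$. It is analogous to the results of Tomczak-Jaegermann [18] on computing operator norms with few vectors.

**Proposition 1.** *There are a set $T^0\subset T$ and a map $\pi:T\to T^0$ such that*
$$\mathbb E\sup_{\tau\in T^0}|\sigma\cdot\tau|\le Cm\varrho_m,\qquad \sup_{\tau\in T}\|\tau-\pi\tau\|_2\le Cm\varrho_m/\sqrt k.$$

*Proof.* If $k\ge m$, take $T^0=T$ and $\pi\tau=\tau$. Now let $k<m$, and put $u_j=2^j\eta$.

First, we partition $T$. Choose $J\ge2$ with $u_J\ge2\Delta$, and set $T_j=\{0\}$ for $j\ge J$. For $j=J-1,\dots,1$, let $T_j\subset T$ be a maximal set with no two members $j$-close. Group its members according to a $(j+1)$-close member of $T_{j+1}$. Lemma 3 shows that $T_j$ is finite and that
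$$\log|T_j|\le\log|T_{j+1}|+Ck4^{-j}j^2 .$$
Summing gives $\log|T_j|\le Ck4^{-j}j^2$.

Assign to each $\tau\in T$ a $j$-close point $\pi_j\tau\in T_j$. A *level-$j$ cell* is a class of vectors with the same sequence $(\pi_i\tau)_{i\ge j}$. The cells are nested, and their number $\mathcal N_j$ satisfies $\log\mathcal N_j\le Ck4^{-j}j^2$.

If $z$ is the difference of two vectors in one level-$j$ cell, then $\mu(|z|>2u_i)\le2\cdot8^{-i}$ for all $i\ge j$. Therefore
$$\mu(z^2)\le\mu(z^2\wedge4u_j^2)+\sum_{i\ge j}4u_{i+1}^2\cdot2\cdot8^{-i}\le\mu(z^2\wedge4u_j^2)+32\eta^2.\tag{4}$$
Let $T^0$ contain one point of each level-1 cell, and let $\pi\tau$ be the point in the cell of $\tau$. By (4),
$$\|\tau-\pi\tau\|_2\le7\eta\sqrt m=56\,m\varrho_m/\sqrt k .$$

Second, we compare the $m$ coordinates with $k$ random ones. Draw $i_1,\dots,i_k$ independently from $\mu$, and let $\nu$ be their empirical measure. Put
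$$\chi_j^2=32\eta^2+\sup_{z\in T-T}(\mu-\nu)(z^2\wedge4u_j^2).$$
The map $y\mapsto y^2\wedge4u_j^2$ is $4u_j$-Lipschitz. Symmetrization and contraction give
$$\mathbb E\chi_j^2\le32\eta^2+16u_ja(k)/k\le C2^j\eta^2 .$$

Given the indices, define two processes on $T^0$ from independent standard Gaussian variables:
$$G_\tau=\frac1{\sqrt m}\sum_{i\le m}g_i\tau_i,\qquad G'_\tau=\frac1{\sqrt k}\sum_{\alpha\le k}g'_\alpha\tau_{i_\alpha}+\sum_{j=2}^J\chi_j\,g_{j,A_{j-1}(\tau)} .$$
Here $A_{j-1}(\tau)$ is the level-$(j-1)$ cell of $\tau$. For distinct $\tau,\tau'\in T^0$, let $j\ge2$ be the least level at which they share a cell, and let $z=\tau-\tau'$. By (4),
$$\mathbb E(G_\tau-G_{\tau'})^2=\mu(z^2)\le\nu(z^2)+\chi_j^2\le\mathbb E(G'_\tau-G'_{\tau'})^2 .$$
Apply the Sudakov–Fernique inequality, bound the first part of $G'$ by Lemma 1(b), and average over the indices. This gives
$$\mathbb E\max_{T^0}G_\tau\le\frac{Ca(k)}{\sqrt k}+\sum_{j=2}^J\mathbb E\chi_j\sqrt{2\log\mathcal N_{j-1}}\le\frac{Ca(k)}{\sqrt k}+C\eta\sqrt k\sum_{j\ge2}j2^{-j/2}\le\frac{Ca(k)}{\sqrt k}.$$

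By Jensen's inequality, $\mathbb E\max_{T^0}\sigma\cdot\tau\le\sqrt{\pi m/2}\;\mathbb E\max_{T^0}G_\tau\le Cm\varrho_m$. Finally, for any $\tau'\in T^0$,
$$\mathbb E\max_{T^0}|\sigma\cdot\tau|\le2\,\mathbb E\max_{T^0}\sigma\cdot\tau+\mathbb E|\sigma\cdot\tau'|.$$
The last term is at most $\Delta\sqrt m\le2m\varrho_m$, by Lemma 1(a). □

## 3 Discrete Case

In this section, we show that discrete distributions already force a radius and an excess cost of order $\min\{\varepsilon_M,\Delta\}$.

### 3.1 Test Programs

Let $P_0$ have finite support $\Omega_0$. Let $\mathcal G$ be a finite family of functions $h-P_0h$ with $h\in\mathcal H\cup(-\mathcal H)$. Denote by $z_g\in\mathbb R^{\Omega_0}$ the restriction of $g$ to $\Omega_0$, and keep one function for each distinct restriction.

The *finite test program* has $X=\{z_g\}$ and $f(z_g,\cdot)=g$. The *convex test program* has $X=\operatorname{conv}\{z_g\}$, which has dimension at most $|\Omega_0|-1$, and the linear recourse
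$$f(x,\xi)=\min\Big\{\sum_gy_g\,g(\xi):\ y\ge0,\ \sum_gy_g=1,\ \sum_gy_gz_g=x\Big\}.$$

In both programs, $f(x,\xi)=x_\xi$ for $\xi\in\Omega_0$. Also $f(z_g,\cdot)\le g$, with equality when $z_g$ is an extreme point of the convex hull. Hence every distribution on $\Omega_0$ has an optimal solution with $L\le1$. Under $P_0$,
$$v^*=0,\qquad \hat v_\theta(S)\le\theta+\min_{g\in\mathcal G}P_Sg.\tag{5}$$

### 3.2 Convergence Rate Analysis

Part (b) of the next theorem follows the classical methods of Assouad and Le Cam [19].

**Theorem 1.** *There is a universal $c_0>0$ with the following property. Let $\delta\le0.05$, let $d\ge1$ or $N\ge2$, and put $\varepsilon^\circ=\min\{\varepsilon_M,\Delta\}$. There are a program satisfying Assumption 1 and a finite family of finitely supported distributions, each with $L\le1$, such that:*

*(a) For one member of the family, $\Pr(\hat v_\theta<v^*)>\delta$ for every $\theta\le c_0\varepsilon^\circ$.*

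*(b) For every decision rule $\hat x$, possibly randomized, some member has $\Pr(F(\hat x)-v^*\ge c_0\varepsilon^\circ)>\delta$.*

*Proof.* Let
$$l_0=\min\big\{M,\max(\lceil d/2\rceil,\lfloor\log_2N\rfloor)\big\},\qquad \varrho=a(l_0)/\sqrt{l_0M}.$$
Since $l_0\le k\wedge M\le5l_0$, subadditivity gives $\varrho_M\le5\varrho$.

For $l\le l_0$, take $P_0$ and $\mathcal G=\{h_\sigma\}$ from (2). Either $2l-1\le d$ or $2^l\le N$, so one of the two test programs is admissible. The family consists of $P_0$ and the distributions
$$P_\sigma=P_0+\frac\alpha{2l}\sum_i\sigma_ie_i,\qquad\sigma\in\{\pm1\}^l,$$
with $\alpha\le1/2$ chosen below. By (5), $\hat v_\theta\le v^*+\theta-Y$ under $P_0$, where $Y$ is as in Lemma 2.

Under $P_\sigma$, the objective is $F_\sigma(x)=\frac\alpha{2l}\sum_i\sigma_ie_if(x,\cdot)$. On $\Omega_0$, the function $f(x,\cdot)$ is a convex combination of members of $\mathcal G$. So $|\sum_ib_ie_if(x,\cdot)|\le\|\sum_ib_ie_i\|$ for all $b$. In part (b), we also reveal the labels $(i,\pm)$ to the rule, which can only help it.

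*Case 1: $\varrho\ge10\Delta\sqrt{\log(1/\delta)/M}$.* Take $l=l_0$. By (3), $\varepsilon_M\le6\varrho$. We have $\mathbb EY\ge\varrho/5$ and $\operatorname{Var}Y\le\Delta^2/(4M)\le\varrho^2/400$. Hence $\Pr(Y>\varrho/10)\ge3/4$, which proves (a).

For (b), let $\alpha=\sqrt{l/M}/4800$ and $u=\alpha a(l)/(2l)=\varrho/9600$, and draw $\sigma$ uniformly. By (2), $\mathbb E\min_xF_\sigma(x)\le-0.95u$.

The posterior mean of $\sigma_i$ is $b_i=\tanh(Z_i\operatorname{artanh}\alpha)$. Since $\mathbb EZ_i^2\le2M/l$, we have $\mathbb E|b_i|\le2\alpha\,\mathbb E|Z_i|\le1/1600$. The law of $b$ is invariant under sign changes of its coordinates, and $|b_i|\le1$. Lemma 1(b) and the Cauchy–Schwarz inequality give
$$\mathbb E\Big\|\sum_ib_ie_i\Big\|\le2a(l)\sqrt{\mathbb E|b_1|}\le0.05\,a(l).$$
Thus $\mathbb EF_\sigma(\hat x)\ge-0.05u$, and the excess cost $\mathcal R=F_\sigma(\hat x)-\min F_\sigma$ has mean at least $0.9u$.

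On the other hand, $0\le\mathcal R\le(\alpha/l)\|\sum_i\sigma_ie_i\|$. This norm has mean at most $a(l)$ and variance at most $l\Delta^2\le a(l)^2$, so $\mathbb E\mathcal R^2\le8u^2$. The Paley–Zygmund inequality gives $\Pr(\mathcal R>0.1u)\ge0.8^2/8>\delta$. The same holds for some fixed $\sigma$.

*Case 2: $\varrho<10\Delta\sqrt{\log(1/\delta)/M}$.* Take $l=1$. Now $\varepsilon_M\le51\Delta\sqrt{\log(1/\delta)/M}$. Moreover $Y\ge0.95\Delta|Z_1|/(2M)$, where $Z_1$ is a sum of $M$ signs.

Form $b=\min\{M,\lfloor0.4\log(1/\delta)\rfloor\}\ge1$ blocks of $\lfloor M/b\rfloor$ signs each. By the Paley–Zygmund inequality, each block sum is at least $\frac12\sqrt{\lfloor M/b\rfloor}$ with probability at least $3/32$. The remaining signs have a nonnegative sum with probability at least $1/2$. By symmetry,
$$\Pr\big(|Z_1|\ge\sqrt{bM}/3\big)\ge(3/32)^b>\delta ,$$
which proves (a).

For (b), let $\alpha=\min\{1/2,\sqrt{\log(1/\delta)/(8M)}\}$. The excess costs of any decision under $P_+$ and $P_-$ add up to at least $0.95\alpha\Delta$. The Kullback–Leibler divergence between the two samples is at most $4M\alpha^2$. By the Bretagnolle–Huber inequality [19], any test between them has an error probability of at least $\frac14e^{-4M\alpha^2}\ge\sqrt\delta/4>\delta$ under one of the two. Under that distribution, the excess cost is at least $0.475\alpha\Delta$ with probability greater than $\delta$. □

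## 4 General Case

In this section, $P$ is arbitrary and Assumption 1 holds. We first treat a cost target fixed in advance, and then let (RA-SP) choose the target.

### 4.1 Reference Distribution

We use the empirical distribution even when $P$ is continuous. The next lemma shows that a small increase of the radius compensates for replacing one sample by another.

**Lemma 4.** *If $S,S'$ are independent samples of size $m$, then for $\theta\ge0$ and $\gamma>0$,*
$$\Pr\big(\hat v_{\theta+\gamma}(S')<\hat v_\theta(S)\big)\le2e^{-m\gamma^2/(2\Delta^2)} .$$

*Proof.* Fix $t$, and consider the sets of samples $A=\{\hat v_\theta\ge t\}$ and $B=\{\hat v_{\theta+\gamma}<t\}$. Changing one observation moves the empirical distribution by at most $\Delta/m$. So the Hamming distance between $A$ and $B$ exceeds $m\gamma/\Delta$. Apply the bounded differences inequality to both tails of the Hamming distance from $A$. This gives
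$$\Pr(A)\Pr(B)\le p:=e^{-m\gamma^2/\Delta^2}.$$

Let $G(t)=\Pr(\hat v_\theta\ge t)$. The event $G(\hat v_\theta(S))\le\sqrt p$ has probability at most $\sqrt p$. Outside it, the conditional probability given $S$ of the event in the lemma is at most $p/\sqrt p$. □

Let $U_j=\min_{x\in X_j}\sup_\xi f(x,\xi)$, and fix a target $t<U_j$. Consider the convex cone
$$W=\{(sx,s):x\in X_j,\ s>0\},$$
of dimension $q=\dim X_j+1\le k$. For $w=(sx,s)$ and a signed measure $\mu$ of mass one, define
$$\phi_w=s\,(f(x,\cdot)-t),\qquad \Phi_\mu(w)=\sup_Q\{Q\phi_w-\|Q-\mu\|\},$$
where $Q$ ranges over distributions. The variable $s$ is the reciprocal of the multiplier of the radius constraint, as in [11, 13]. Working with a target is the viewpoint of robust satisficing [15].

The function $\phi_w(\xi)$ is the perspective of a convex function, so $\Phi_\mu$ is convex on $W$. When $\mu$ is a distribution,
$$s(U_j-t)-\Delta\le\Phi_\mu(w)\le s\sup|f-t|.\tag{6}$$

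**Lemma 5.** *Let $S$ be a sample of size $m$.*

*(a) If $\theta>0$ and $\min_{X_j}R_\theta(\cdot\,;S)\le t$, then $\inf_W\Phi_{P_S}\le-\theta$.*

*(b) For each fixed $w$, $\Pr\big(\Phi_{P_S}(w)\ge P\phi_w-\Delta/\sqrt m\big)\ge3/4$.*

*Proof.* (a) Let $x$ attain the minimum. The function $r\mapsto R_r(x;S)$ is concave and nondecreasing, and $R_\Delta(x;S)\ge U_j>t$. So it has a supergradient $\lambda>0$ at $\theta$. Every $Q$ then satisfies
$$Qf(x,\cdot)\le t+\lambda(\|Q-P_S\|-\theta).$$
Take $s=1/\lambda$.

(b) Let $\psi=\max\{\phi_w,\ \sup\phi_w-\Delta\}$. Move the mass that $P_S$ puts on $\{\phi_w<\sup\phi_w-\Delta\}$ to a near-maximizer of $\phi_w$. The distance is at most $\Delta$ times the mass moved, so $\Phi_{P_S}(w)\ge P_S\psi$. The function $\psi$ dominates $\phi_w$ and takes values in an interval of length $\Delta$. Chebyshev's inequality completes the proof. □

### 4.2 Convergence Analysis

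Given $\theta>0$, put $\beta=4k/\theta$. Let $\bar w=(\bar s\bar x,\bar s)\in W$ be the mean of the density proportional to $e^{-\beta\Phi_{P_S}}$, with respect to $q$-dimensional Lebesgue measure on $W$. It exists by (6). Explicitly,
$$\bar x_j(S,\theta,t)=\frac{\int_0^\infty\!\int_{X_j}x\,s^qe^{-\beta\Phi_{P_S}(sx,s)}\,dx\,ds}{\int_0^\infty\!\int_{X_j}s^qe^{-\beta\Phi_{P_S}(sx,s)}\,dx\,ds},\tag{7}$$
where $dx$ is Lebesgue measure on the affine hull of $X_j$. If $t\ge U_j$, we instead let $\bar x_j(S,\theta,t)$ be a fixed point that attains $U_j$.

The next proof combines Proposition 1 with two known ideas. These are the annealing bound of Kalai and Vempala [12] and the exchangeable priors of Catoni [7].

**Lemma 6.** *Fix targets $t_1,\dots,t_N$ and $\theta\ge\varepsilon_m$. Let $S,S'$ be independent samples of size $m$. With probability at least $1-\delta/2$, every $j$ with $t_j<U_j$ satisfies*
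$$\Phi_{P_{S'}}(\bar w)\le\inf_W\Phi_{P_S}+\theta/2+C\varepsilon_m,\tag{8}$$
*where $W$, $\Phi$ and $\bar w$ are formed from $X_j$ and $t_j$, and $\bar w$ is computed from $S$.*

*Proof.* Write $\varrho=\varrho_m$. Condition on $m$ independent pairs $(\xi_i,\xi_i')$ drawn from $P\times P$. For $b\in\mathbb R^m$, put
$$\mu_b=\frac1{2m}\sum_i(\delta_{\xi_i}+\delta_{\xi_i'}+b_ie_i),\qquad \Phi_b=\Phi_{\mu_b}.$$
Unconditionally, $(\mu_\sigma,\mu_{-\sigma})$ has the law of $(P_S,P_{S'})$. So it suffices to prove (8) for this pair, with probability taken over $\sigma$.

Take $T,T^0,\pi$ from Proposition 1, and define
$$V(\sigma)=\frac1{2m}\sup_{\tau\in T^0}|\sigma\cdot\tau|,\qquad V'=V(\sigma)+\mathbb EV .$$
These do not depend on $j$. By Proposition 1, (3) and bounded differences, $V'\le C\varepsilon_m$ with probability at least $1-\delta/4$.

First, we study the fluctuation at a fixed $j$ and $w$. The function $b\mapsto\Phi_b(w)$ is concave, because it is a supremum over the convex set of distributions of a function jointly concave in $(Q,b)$. It also satisfies
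$$|\Phi_b(w)-\Phi_{b'}(w)|\le\frac1{2m}\Big\|\sum_i(b_i-b'_i)e_i\Big\| .$$
So its supergradients lie in $T/(2m)$. On $\{\pm1\}^m$, it is therefore a minimum of finitely many affine functions with slopes $\tau/(2m)$, $\tau\in T$.

Replace each $\tau$ by $\tau-\pi\tau$, keeping the constant terms. The new minimum $\Psi$ is concave and $(C\varrho/\sqrt k)$-Lipschitz, and $|\Phi_\sigma(w)-\Psi(\sigma)|\le V(\sigma)$. Put $\bar\Phi=\mathbb E_\sigma\Phi_\sigma$ and
$$D(w)=\Big(\max_\pm|\Phi_{\pm\sigma}(w)-\bar\Phi(w)|-V'\Big)_+ .$$
Since $V$ is even, $D(w)\le\max_\pm|\Psi(\pm\sigma)-\mathbb E\Psi|$. Convex concentration gives
$$\mathbb E\exp\big(kD(w)^2/(C\varrho^2)\big)\le4 .$$

Let $\nu$ be the distribution on $W$ with density proportional to $e^{-\beta\bar\Phi}$. It does not depend on $\sigma$. Put $\Lambda=\log(16N/\delta)$. By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta/4$ we have $\nu\big(e^{kD^2/(C\varrho^2)}\big)\le e^\Lambda$ for all $j$. On this event, the arithmetic–geometric mean inequality gives, for all $\lambda>0$,
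$$\lambda^{-1}\log\nu(e^{\lambda D})\le\Lambda/\lambda+C\lambda\varrho^2/k .$$
The left side is nondecreasing in $\lambda$. Take $\lambda=4\beta+\sqrt{k\Lambda}/\varrho$, and use (3), $\log(16N)\le3k$ and $\theta\ge\varepsilon_m$. We obtain
$$\beta^{-1}\log\nu(e^{4\beta D})\le C\varrho\sqrt{\Lambda/k}+C\varrho^2/\theta\le C\varepsilon_m.\tag{9}$$

Second, we average over $w$. Let $\langle\cdot\rangle$ denote the mean under the density proportional to $e^{-\beta\Phi_\sigma}$. Put $H=V'+D$, so that $|\Phi_{\pm\sigma}-\bar\Phi|\le H$. The density of $\langle\cdot\rangle$ with respect to $\nu$ is at most
$$e^{\beta H}/\nu(e^{-\beta H})\le e^{\beta H}\,\nu(e^{\beta H}).$$
By the inequalities of Jensen and Hölder,
$$e^{\beta\langle\Phi_{-\sigma}-\Phi_\sigma\rangle}\le\langle e^{2\beta H}\rangle\le\nu(e^{3\beta H})\,\nu(e^{\beta H})\le\nu(e^{4\beta H}).$$
Together with (9), this gives $\langle\Phi_{-\sigma}-\Phi_\sigma\rangle\le4V'+C\varepsilon_m\le C\varepsilon_m$.

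Finally, let $G=\Phi_\sigma-\inf\Phi_\sigma$. For $w_0\in W$, convexity gives
$$\int_We^{-\beta G}\ge2^{-q}\int_We^{-\beta G((w+w_0)/2)}\,dw\ge2^{-q}e^{-\beta G(w_0)/2}\int_We^{-\beta G/2}.$$
Letting $G(w_0)\to0$ shows that $\langle e^{\beta G/2}\rangle\le2^q$. Hence $\langle G\rangle\le2q/\beta\le\theta/2$. Since $\Phi_{-\sigma}(\bar w)\le\langle\Phi_{-\sigma}\rangle$ by convexity, (8) follows. □

**Proposition 2.** *There is a universal $C_1$ with the following property. Fix targets $t_1,\dots,t_N$ and $\theta\ge C_1\varepsilon_m$, and let $S$ be a sample of size $m$. With probability at least $1-\delta$, for all $j$,*
$$\min_{X_j}R_\theta(\cdot\,;S)\le t_j\quad\Longrightarrow\quad F(\bar x_j(S,\theta,t_j))\le t_j .$$

*Proof.* Let $\mathcal B$ be the event that the implication fails, and on $\mathcal B$ take the first index $j$ at which it fails. Then $t_j<U_j$, since otherwise $F(\bar x_j)\le U_j\le t_j$. Lemma 5(a) gives $\inf\Phi_{P_S}\le-\theta$. Also $P\phi_{\bar w}=\bar s\,(F(\bar x_j)-t_j)>0$.

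Draw an independent sample $S'$. By Lemma 5(b), $\Phi_{P_{S'}}(\bar w)>-\Delta/\sqrt m$ with conditional probability at least $3/4$. For $C_1$ large enough, this contradicts (8). Hence $\frac34\Pr(\mathcal B)\le\delta/2$. □

### 4.3 Solution Approach

We use one half of the data to set the target and the other half to average.

> **Algorithm 1: A decision certified by (RA-SP)**
>
> **Input:** A sample $S$ of size $M\ge2$ and a radius $\theta>0$.
>
> **Output:** A decision $\tilde x\in X$.
>
> 1. Let $S_1$ and $S_2$ be the first and the next $m=\lfloor M/2\rfloor$ observations.
> 2. Solve (RA-SP) on $S_1$ with radius $\theta/2$, and set $t=\hat v_{\theta/2}(S_1)$.
> 3. Let $j$ be the first index that minimizes $\min_{X_j}R_{\theta/4}(\cdot\,;S_2)$.
> 4. Return $\tilde x=\bar x_j(S_2,\theta/4,t)$.

The observation behind part (c) below, that only the cost at $x^*$ enters the excess cost, appears in Zeng and Lam [20].

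**Theorem 2.** *There is a universal $C$ with the following property. Let Assumption 1 hold, and let $M\ge2$, $0<\delta\le1/2$ and $\theta\ge C\varepsilon_M$. For every distribution $P$, the following statements hold together with probability at least $1-\delta$.*

*(a) $\min_{X_j}F\le\min_{X_j}R_\theta(\cdot\,;S)$ for every $j$. In particular, if $d=0$, every optimal solution $\hat x$ of (RA-SP) satisfies $F(\hat x)\le\hat v_\theta(S)$.*

*(b) The output of Algorithm 1 satisfies $v^*\le F(\tilde x)\le\hat v_\theta(S)$.*

*(c) $\hat v_\theta(S)\le v^*+2L\theta$.*

*Proof.* We use five events, each with failure probability at most $\delta/5$. Replacing $\delta$ by $\delta/5$, or $M$ by $m=\lfloor M/2\rfloor$, increases (1) by at most a universal factor, by (3) and Lemma 1(a). So a large enough $C$ permits each step below.

(a) Apply Proposition 2 to $S$ with $t_j=\min_{X_j}F-\gamma$, where $\gamma>0$. The conclusion of the implication is then impossible. Hence $\min_{X_j}R_\theta(\cdot\,;S)\le t_j$ holds for some $j$ with probability at most $\delta/5$. Let $\gamma\downarrow0$.

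(b) Two applications of Lemma 4 give
$$\hat v_{\theta/4}(S_2)\le t\le\hat v_{3\theta/4}(S_2).$$
Condition on $S_1$, and apply Proposition 2 to $S_2$ with radius $\theta/4$ and all targets equal to $t$. The left inequality then gives $F(\tilde x)\le t$.

Now let $\|Q_1-P_{S_1}\|\le\theta/2$ and $\|Q_2-P_{S_2}\|\le3\theta/4$. The distribution $(Q_1+Q_2)/2$ lies within $5\theta/8+\Delta/M\le\theta$ of $P_S$. So for every $x\in X$,
$$R_\theta(x;S)\ge\tfrac12R_{\theta/2}(x;S_1)+\tfrac12R_{3\theta/4}(x;S_2)\ge t .$$
Hence $t\le\hat v_\theta(S)$.

(c) Assume $L<\infty$. The function $f(x^*,\cdot)$ takes values in an interval of length $L\Delta$. By bounded differences, $P_Sf(x^*,\cdot)\le v^*+L\theta$. Therefore
$$\hat v_\theta(S)\le R_\theta(x^*;S)\le P_Sf(x^*,\cdot)+L\theta\le v^*+2L\theta .\qquad\square$$

**Corollary 1.** *Let $M\ge2$ and $\delta\le0.05$, and let $d\ge1$ or $N\ge2$. Over all programs satisfying Assumption 1 and all distributions, each of the following is within universal factors of $\min\{\varepsilon_M,\Delta\}$:*

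- *the infimum $\theta^*$ of the radii that guarantee $\Pr(v^*\le\hat v_\theta)\ge1-\delta$;*
- *the least excess cost that a decision rule can guarantee with probability $1-\delta$ when $L\le1$.*

*Proof.* Combine Theorems 1 and 2. For the cap at $\Delta$, note that the ball of radius $\Delta$ contains all distributions, and that a minimizer of $\sup_\xi f(\cdot,\xi)$ has excess cost at most $L\Delta$. □

**Corollary 2.** *Let $N=1$, $d\ge1$, $M\ge2$ and $\delta\le0.05$. Let $\omega$ be the infimum of the radii $\theta$ such that $\Pr(\|P_S-P\|\le\theta)\ge1-\delta$ for all $P$ with at most $d+1$ support points. Then*
$$\omega\le\theta^*\le C\omega .$$

*Proof.* Let $P_0$ have at most $d+1$ support points, and let $\gamma>0$. Only finitely many $P_S$ can occur. So there is a finite family $\mathcal G$ with $\min_gP_Sg\le\gamma-\|P_S-P_0\|$ for all of them. By (5), in the convex test program $v^*\le\hat v_\theta$ implies $\|P_S-P_0\|\le\theta+\gamma$. Hence $\omega\le\theta^*$.

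Conversely, the distribution in Theorem 1(a) has at most $2l\le d+1$ support points. The proof there shows that $\|P_S-P_0\|\ge Y>c_0\min\{\varepsilon_M,\Delta\}$ with probability greater than $\delta$. Now apply Corollary 1. □

**Remark 1.** The proof of Theorem 2(c) also gives
$$\hat v_\theta\le v^*+2\theta L(g)+2\sup|f(x^*,\cdot)-g|$$
for any fixed bounded Borel function $g$. On $[0,1]^n$, polynomials have finite $L(g)$ for all metrics of Section 5. So when $f$ is merely continuous in $\xi$, the values $\hat v_\theta$ and $F(\tilde x)$ still converge to $v^*$ in probability if $\theta\to0$ and $\sqrt M\theta\to\infty$.

## 5 Rates for Specific Metrics

Let $\Omega=[0,1]^n$ with the Euclidean distance, and let $\kappa=k\wedge M$. The table gives the order of the first term of (1).

| Metric | Order of $r_\kappa\sqrt{\kappa/M}$ |
|---|---|
| Kantorovich, Fortet–Mourier, bounded Lipschitz, $n=1$ | $M^{-1/2}$ |
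| The same metrics, $n=2$ | $\sqrt{\log(2\kappa)/M}$ |
| The same metrics, $n\ge3$ | $\kappa^{1/2-1/n}M^{-1/2}$ |
| Uniform (Kolmogorov) | $\sqrt{\min\{\kappa,n\}/M}$ |
| Total variation | $\sqrt{\kappa/M}$ |

In the first three rows, the constants may depend on $n$ and on the Fortet–Mourier exponent. The three metrics are equivalent on the cube up to such constants. For the Kantorovich metric, $r_\kappa$ has the order $\kappa^{-1/2}$ for $n=1$, $\sqrt{\log(2\kappa)/\kappa}$ for $n=2$, and $\kappa^{-1/n}$ for $n\ge3$. The upper bounds hold for all distributions by [10] and, for $n=2$, by [5]. The lower bounds follow from Lemmas 1(a) and 2 for $n=1$, from [1] for $n=2$, and from a volume bound for the uniform distribution for $n\ge3$.

By Lemma 2, these orders are already attained by discrete distributions. This is why Proposition 3 of [21] cannot hold for $n\ge2$.

For the uniform metric, lower orthants have Vapnik–Chervonenkis dimension $n$, so $r_\kappa\le C\sqrt{n/\kappa}$ [6]. Also $r_\kappa\le1$. Conversely, let $\xi_i$ be the coordinate unit vectors and $\xi_i'=0$. This gives $a(l)\ge l/2$ for $l\le n$, and Lemmas 1(a) and 2 give the matching lower bound.

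For total variation, $r_\kappa=\Delta=2$. If $P$ is continuous, no ball of radius below 2 around $P_S$ contains $P$. Nevertheless, a radius of order $\sqrt{k/M}$ certifies the cost at fixed confidence.

As an example, consider a facility location model with $b$ binary first-stage variables and a bounded recourse cost. Then $d=0$ and $k\le b+1$. By Theorem 2(a), the optimal solutions of (RA-SP) are themselves certified at the radii in the table.

## 6 Conclusion

We determined the order of the least radius at which (RA-SP) bounds the true optimal cost, for every ζ-structure metric of finite diameter and for bounded convex and mixed-integer convex costs. The metric enters only through its diameter and its sampling error at a sample size equal to the complexity of the first-stage decision. The same expression gives the minimax value of data when the cost at the optimum is Lipschitz with respect to the metric. We have not evaluated the universal constants or analyzed the cost of computing the log-concave mean in (7). Both would be needed to turn the result into a numerical calibration rule.
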